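# CERTIFIED SELECTION AT NEARLY THE COST OF AN AUDIT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Exact model selection buys labels until no labeling of the remaining items can change the decision. A policy must both discover the winner and prove that it wins. An *audit* is told the winner and only has to prove the claim. We show that discovery adds little to the cost of auditing, whatever the evaluation metric. Suppose that the $N$ labels are independent and each of $M$ possible answers has an audit with $r$ adaptive rounds. One simple policy then certifies the answer while querying every item with at most $(O(r^7\log MN))^r$ times the probability that the correct audit queries it. For constant $r$ the overhead is polylogarithmic, whereas earlier general methods lose a factor of $M$ or the length of the audit. The bound holds for all item costs and any number of deployment cost caps at once. Its basis is a structural theorem: two families of few-round certificates that always conflict must read some item frequently. The same theorem inverts every constant-round permutation built from a random oracle with nearly linearly many queries, improving the classical quadratic bound. For one-round audits we obtain overhead $O(\log M)$ on every label vector, with no prior. With two rounds and dependent labels, the overhead can be $\Omega(M)$.

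## 1 INTRODUCTION

When candidate predictions are cached, the expense of choosing a model lies in gold labels. Anonymous (2027) and Kuboyama (2026) stop labeling once the observed labels form a *completion certificate*, which fixes the winner under every labeling of the unread items. They give exact stopping tests and compute small certificates in hindsight. Their online acquisition rules have no cost guarantee. For a *cost map*, which names a winner at each inference cost cap, Anonymous (2027) constructs certificates only offline.

An offline construction has two advantages over an online policy: it knows the labels, and it knows which claim to prove. Kuboyama (2026) shows that query ordering cannot remove the entire resulting gap. We study the second advantage. How many additional labels does it cost not to know the winner?

The question matters because proving a given claim is the more structured task. For accuracy it is a covering problem. For macro-F1 or a rank-based metric, one can likewise design a labeling plan around a claimed winner. But $M$ claims give $M$ different plans, and a failed plan may appear to exclude only its own candidate.

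Exactness prevents this waste. Certificates for different winners must contradict each other, so the plans cannot be unrelated. The classical use of this fact gains one item of the true certificate for each complete plan that is tried, which gives a quadratic bound. We show that few-round plans admit a much better rate: some unread item always belongs to the true audit with inverse-polylogarithmic probability.

Our contributions are:

- We reduce certified selection to auditing for arbitrary decisions, including cost maps. Under independent labels and a constant number of audit rounds, the overhead is polylogarithmic for each item separately (Section 4.1).
- We prove the underlying heavy-item theorem for conflicting adaptive certificates. We apply it to the hindsight-best of many acquisition procedures and to one-way permutations (Sections 4.2 and 4.3).
- We remove the prior for one-round audits. We also show that the general guarantee fails for arbitrary label distributions and for non-unique answers (Section 5).

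## 2 RELATED WORK

**Exact certificates for selection.** Anonymous (2027) characterizes certificates for shared-weight accuracy and expresses the smallest certificate of a fixed cost map as an integer cover. Kuboyama (2026) treats rank-weighted risks. Sui & Tang (2026) give a certificate and a hindsight benchmark for tail-risk selection. We use the same notion of safety and assume nothing about the score.

**Stochastic function evaluation.** Approximation guarantees are known for particular representations. Examples are functions given by both a CNF and a DNF (Kaplan et al., 2005; Deshpande et al., 2014), threshold functions (Deshpande et al., 2014), elections (Hellerstein et al., 2024) and minimum-weight sets (Megow & Schlöter, 2023). Our policy uses the decision and its audits only as black boxes. Our notion of a round follows Agarwal et al. (2019).

**Certificates and query complexity.** Certificates of size $q$ give a decision tree of depth $q^2$ (Blum & Impagliazzo, 1987; Hartmanis & Hemachandra, 1987; Tardos, 1989). Under product distributions, Smyth (2002) and Harsha et al. (2016) extend near-quadratic bounds to approximate certificates and the partition bound. This line of work also inverts permutations built from random oracles (Rudich, 1988; Kahn et al., 2011). For few-round audits, we replace one factor of $q$ by a polylogarithm.

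**Heavy queries.** Querying what a hidden computation probably read is the attack of Impagliazzo & Rudich (1989) and Barak & Mahmoody (2009) on key agreement. Our acquisition rule and its charging argument come from that idea. Their thresholds are inverse-polynomial in the length of the computation, and our contribution is that a far larger threshold suffices here. For one round, this is close to Shearer's inequality as used by Gavinsky et al. (2015). The new difficulty is that adaptive runs may read shared items in opposite orders, so each run steers the other.

## 3 PROBLEM SETTING AND AUDITS

This section defines the decisions to be certified and the informed benchmark. Logarithms are natural unless a base is shown.

### 3.1 Decisions and Shared Labels

There are $N$ items with labels $y\in\mathcal Y^N$, where $\mathcal Y$ is finite. A *decision* is a function $f$ on $\mathcal Y^N$. A partial labeling *certifies* answer $a$ if $f$ equals $a$ on all its completions. A policy is *completion-safe* if it outputs only certified answers.

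We consider a finite family of decisions $(f_d)_{d\in\mathcal D}$, each with at most $M$ answers. For a cost map, $d$ is a cap and $f_d(y)$ is the best affordable candidate under a fixed tie rule. The metric may be any function of the predictions and labels.

Unless stated otherwise, $Y$ has a known product distribution $\mu=\mu_1\otimes\cdots\otimes\mu_N$ with arbitrary marginals. The prior determines expected cost. Safety is required under every completion, including those of probability zero.

### 3.2 Audits

An *$r$-round procedure* is deterministic and works in at most $r$ rounds. At the start of a round it uses the labels seen so far to fix an ordered list of items it has not read. It reads down the list and may end the round at any point, depending on what it sees. A fixed query path with the earliest safe stop is a one-round procedure.

**Definition 1 (Audit).** An $r$-round audit for $(d,a)$ is an $r$-round procedure $T_{d,a}$ whose observed labels certify $a$ whenever $f_d(y)=a$.

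An audit may behave arbitrarily when its claim is false. Given an audit for every pair $(d,a)$, define

$$Q(y)=\bigcup_{d\in\mathcal D}\{\text{items read by }T_{d,f_d(y)}\text{ on }y\}.$$

These are the labels bought by someone who is told every answer and runs the corresponding audits. A label used by several audits is counted once.

## 4 AUDIT-GUIDED ACQUISITION

We first state the policy and its guarantee. We then give the structural result behind it and two further consequences.

### 4.1 The Acquisition Rule

At a history $\rho$ of observed labels, give each unread item the score

$$p_j(\rho)=\Pr[\,j\in Q(Y)\mid\rho\,].$$

AUDITVOTE queries an item of largest score and stops when all scores vanish. After a history of probability zero, it reads all remaining items. Set $c=2^{23}$ and

$$\Lambda=\bigl(c\,r^7\log(3MN)\bigr)^r .$$

**Theorem 2 (Selection from audits).** *For any decisions, any $r$-round audits and any product prior, AUDITVOTE stops with a certificate for every decision. For every item $j$,*

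$$\Pr[\text{AUDITVOTE queries }j]\le\Lambda\,\Pr[j\in Q(Y)].$$

*Hence, for all nonnegative item costs, its expected cost is at most $\Lambda$ times the expected cost of $Q(Y)$.*

The factor does not depend on the number of decisions, the alphabet, the marginals or the audit lengths. It is $(MN)^{o(1)}$ whenever $r=o(\log MN/\log\log MN)$.

The scores can be estimated by sampling completions, computing their answers and simulating their audits. With $O(\Lambda\log(N/\gamma))$ samples per query, the policy remains completion-safe and queries $j$ with probability at most $4\Lambda\Pr[j\in Q(Y)]+\gamma$. For constant $r$, it therefore runs in polynomial time whenever the decisions and audits do. Appendix B proves these statements.

### 4.2 Conflicting Certificates Have a Heavy Item

An *$r$-batch tree* reads $r$ disjoint, possibly empty sets of items. Each set is determined by the labels in the earlier sets. Fix $K$ such trees. A *transcript* $\alpha$ consists of a tree index and the labels read in a complete run of that tree. Write $\mu(\alpha)$ for the prior probability of those labels.

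A distribution $\nu$ on transcripts has *density at most $Z$* if $\nu(\alpha)\le Z\mu(\alpha)$ for all $\alpha$. Two transcripts are *compatible* if they agree on every item that both read.

**Theorem 3 (Heavy item).** *Let $\nu,\nu'$ have density at most $Z\ge2$, and put*

$$\kappa=\log\bigl(KZ(2N^2)^r\bigr),\qquad \delta=(2^{19}r^6\kappa)^{-r}.$$

*If no transcript in the support of $\nu$ is compatible with one in the support of $\nu'$, then some item is read with probability greater than $\delta$ under $\nu$ or under $\nu'$.*

The proof assumes that no item is heavy and constructs two compatible runs. The runs may still share a great many items. What matters is whether the shared items carry the bias that distinguishes $\nu$ or $\nu'$ from the prior. The total bias is at most $\log(KZ)$, so it suffices that one run rarely reads a biased item of the other.

The location of that item can depend on labels already shared. We therefore condition on its identity. This adds only $O(\log N)$ bias and reduces the question for one round to the same question for earlier rounds. A telescoping argument over pairs of rounds then produces the compatible transcripts. Appendix A gives the full proof.

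### 4.3 Hindsight Choice and One-Way Permutations

Anonymous (2027) reports oracle baselines that choose the best acquisition setting after seeing every outcome. For few-round procedures, such an oracle can be approached online if a small error probability is allowed.

**Theorem 4 (Hindsight choice).** *Fix a decision $f$ and $r$-round procedures $T_1,\dots,T_J$. For each $y$, choose one whose observed labels certify $f(y)$, and let $Q(y)$ be the items it reads. For $0<\varepsilon\le1/3$, there is a policy that outputs $f(Y)$ with probability at least $1-\varepsilon$ and queries each item $j$ with probability at most*

$$\varepsilon^{-1}\bigl(c\,r^7\log(JN/\varepsilon)\bigr)^r\,\Pr[j\in Q(Y)].$$

Because Theorem 2 makes no assumption about the decision, it also applies outside model selection.

**Corollary 5 (Inverting permutations).** *Suppose that $\pi^y$ is a permutation of $\{0,1\}^n$ for every oracle $y\in\mathcal Y^N$ and is computed with at most $q$ queries in $r$ rounds. For a uniformly random oracle, every target can be inverted without error using at most*

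$$q\,\bigl(c\,r^7(n+\log N+2)\bigr)^r$$

*queries in expectation.*

Indeed, the preimage of a fixed target is a decision with $2^n$ answers, and evaluating $\pi^y(a)$ audits answer $a$. As in the classical quadratic bound, only queries are counted. When $n$ and $\log N$ are $O(\log q)$ and $r=o(\log q/\log\log q)$, inversion takes $q^{1+o(1)}$ queries. Such permutations therefore have no polynomial security gap. In contrast, the key agreement of Merkle (1978) attains a quadratic gap with nonadaptive queries.

## 5 THE ROLE OF THE ASSUMPTIONS

Theorem 2 uses independent labels and a unique answer for each decision. This section shows where those conditions are needed. The proofs are in Appendix C.

### 5.1 Fixed Query Paths Need No Prior

**Theorem 6 (One-round audits).** *If every audit has one round, a randomized completion-safe policy certifies all decisions using at most $4(\log_2M+3)\,|Q(y)|$ labels in expectation, for every label vector $y$.*

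For two fixed item sets, the labels on their intersection rule out at least one of two different claims. Trying a random remaining claim thus removes half of the claims on average. This halving is in the spirit of the clique-versus-independent-set protocol of Yannakakis (1991). For shared-weight accuracy, the policy runs in polynomial time.

### 5.2 Lower Bounds

**Proposition 7.**

1. *With dependent labels and two-round audits, every completion-safe policy can need $\Omega(M)$ times the expected number of audit labels.*
2. *If any tied best candidate may be returned, the overhead can be $\Omega(M/\log M)$, even for accuracy, independent binary labels and one-round audits.*
3. *In Theorem 4 with $r=1$ and $\varepsilon=1/10$, the overhead can be $\Omega(\log J/(\log\log J)^2)$.*

Thus independence begins to matter at exactly two rounds. The second part separates a fixed tie rule from the any-output certificates of Anonymous (2027). Alternative outputs need not contradict each other, and the guarantee then fails.

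## 6 CONCLUSION

We asked how much an exact selection policy pays for not knowing which claim to prove. With independent labels and constant-round audits, it pays at most a polylogarithmic factor, for any metric and any number of cost caps. Designing an online policy consequently reduces to designing audits for known winners.

**Limitations.** We do not obtain a near-linear bound for audits with unrestricted adaptivity, and we do not know whether the exponent $r$ is necessary. The constant $c$ is large, so Theorem 2 is an asymptotic statement and does not predict savings on present benchmark pools. The audits are inputs to the policy, and finding the cheapest audits may be computationally hard.

## A FULL PROOF OF THE HEAVY-ITEM THEOREM

This appendix proves Theorem 3 in contrapositive form. Assume that every item is read with probability at most $\delta$ under each of the two distributions. We find compatible transcripts in their supports.

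If $\delta<1/N$, the expected transcript length is below one. Some supported transcript is then empty and is compatible with every other transcript. We may therefore assume $\delta\ge1/N$. Discard labels of prior probability zero, note that $\kappa\ge1$, and set

$$\eta=\frac1{20r^3},\qquad \Gamma=\frac{144\kappa}{\eta^2},\qquad B=1+4\Gamma\le2^{18}r^6\kappa .$$

In particular, $\delta\le(2B)^{-r}$.

### A.1 Sources and Their Bias

Read each batch in increasing item order. A *node* $h$ is a tree index together with the labels read so far, possibly in the middle of a batch. We also view $h$ as a partial labeling, and write $j(h)$ for its next item. An *antichain* is a set of nodes none of which extends another.

A *source* of density at most $Z'$ is a probability distribution $\nu$ on an antichain with $\nu(\alpha)\le Z'\mu(\alpha)$. Nodes in its support are *terminal*. For a prefix $h$ of a terminal node, let $\nu(h)$ be the total mass of its terminal extensions. Only such prefixes are considered below. Distinct terminal extensions of $h$ describe disjoint events, so $\nu(h)\le Z'\mu(h)$ as well.

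At a nonterminal node define the transition law and its *bias* by

$$q_h(x)=\frac{\nu(hx)}{\nu(h)},\qquad \xi(h)=\sum_x\Bigl(\sqrt{q_h(x)}-\sqrt{\mu_{j(h)}(x)}\Bigr)^2\le2 .$$

We have $\xi(h)\le\mathrm{KL}(q_h\Vert\mu_{j(h)})$. If $\alpha^0$ denotes the root of $\alpha$, the chain rule gives

$$\sum_h\nu(h)\xi(h)\le\mathbb E_{\alpha\sim\nu}\log\frac{\nu(\alpha)}{\nu(\alpha^0)\mu(\alpha)}\le\log(KZ').\tag{1}$$

The last step uses that the root has entropy at most $\log K$.

For an item $i$ read by $h$, let $\lambda_i(h)=q_{h'}(x)/\mu_i(x)$. Here $h'$ is the prefix at which $i$ was read and $x$ is its label.

### A.2 Pair Weights and Stability

Let $h,g$ be compatible nodes of sources $\nu,\nu'$, and let $h\cap g$ be their common partial labeling. Define

$$W(h,g)=\frac{\nu(h)\nu'(g)}{\mu(h\cap g)}.$$

A *run of $\nu$ against $g$* draws a root from $\nu$. It copies the label from $g$ whenever its next item belongs to $g$, and otherwise draws the label from the transition law. It ends at a terminal node and aborts if it reaches a node of mass zero. Multiplying its transition probabilities gives

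$$\nu'(g)\Pr[\text{the run of }\nu\text{ against }g\text{ visits }h]=\frac{W(h,g)}{\prod_{i\in h\cap g}\lambda_i(h)}.\tag{2}$$

*Cell* $(s,t)$ of the pair consists of the items read by $h$ in batch $s$ and by $g$ in batch $t$. A set $C$ of items read by $h$ is *balanced for $h$* if

$$e^{-\eta}\le\prod_{i\in C,\ i\le k}\lambda_i(h)\le e^{\eta}\qquad\text{for every }k.$$

A compatible pair is *left-stable* if every cell is balanced for $h$. It is *right-stable* if every cell is balanced for $g$, using the ratios of $\nu'$. It is *stable* if both hold. We use three facts.

- **(S1)** Each kind of stability passes to prefixes of $h$ and $g$. This holds because both runs read a cell in increasing order.
- **(S2)** For a left-stable pair, $W(h,g)$ and the left side of (2) are within a factor of two, because $e^{r^2\eta}<2$. A run visits at most one node of an antichain. Hence, for fixed $g$, the left-stable pairs with $h$ in an antichain have total weight at most $2\nu'(g)$. The symmetric statements hold for right-stable pairs.
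- **(S3)** Right-stability depends on the node $h$ but not on the source $\nu$.

### A.3 One Run Rarely Disturbs the Other

Keep the distribution $\nu'$ of Theorem 3 fixed. In this subsection, let $\nu$ range over arbitrary sources on the $K$ trees. These sources may have heavy items.

Let $\mathcal G_t$ be the antichain of nodes of $\nu'$ reached after $t-1$ batches. Write $R_t(g)$ for batch $t$ following $g\in\mathcal G_t$. Our assumption gives

$$\sum_{g\in\mathcal G_t:\ u\in R_t(g)}\nu'(g)\le\delta\qquad\text{for every item }u.\tag{3}$$

Define two sums of $W(\alpha,g)$ over terminal nodes $\alpha$ of $\nu$ and nodes $g\in\mathcal G_t$.

- The *hit mass* $H_t(\nu,u)$ sums over right-stable pairs with $u\in R_t(g)$.
- The *failure mass* $F_t(\nu)$ sums over stable pairs for which, for some $s$, the items of $R_t(g)$ read by $\alpha$ in batch $s$ are not balanced for $\alpha$.

By (S2), $H_t(\nu,u)\le2$. The next two lemmas bound each quantity in terms of the other.

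**Lemma 8.** $H_t(\nu,u)\le2\delta+4\sum_{t'<t}F_{t'}(\nu)$.

*Proof.* The pairs that are also left-stable contribute at most $2\delta$, by (S2) and (3).

For any other pair $(\alpha,g)$, let $t'<t$ be the smallest index such that some cell $(s,t')$ is not balanced for $\alpha$. Let $g'\in\mathcal G_{t'}$ be the prefix of $g$. By minimality and (S1), the pair $(\alpha,g')$ is stable and is counted in $F_{t'}(\nu)$.

Fix such a pair $(\alpha,g')$. Summing over its right-stable extensions $g\in\mathcal G_t$ and applying (S2) twice gives

$$\sum_gW(\alpha,g)\le2\nu(\alpha)\Pr[\text{the run of }\nu'\text{ against }\alpha\text{ visits }g']\le4W(\alpha,g').$$

Summing over $t'$ and $(\alpha,g')$ proves the lemma. □

For each item $u$, let $m_u=\sum_{h:\,j(h)=u}\nu(h)\xi(h)$, where the sum is over nonterminal nodes. If $m_u>0$, define

$$\nu_u(h)=\frac{\nu(h)\xi(h)}{m_u}\qquad\text{for these nodes }h.$$

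They form an antichain because no run reads $u$ twice. Thus $\nu_u$ is a source. If $\nu$ has density at most $Z'$, then $\nu_u$ has density at most $2Z'/m_u$.

**Lemma 9.** $F_t(\nu)\le72\eta^{-2}\sum_{u:\,m_u>0}m_uH_t(\nu_u,u)$.

*Proof.* Fix $g\in\mathcal G_t$ and run $\nu$ against $g$. Let $L_s$ be the running product of the ratios $\lambda_i$ over items of $R_t(g)$ read in batch $s$. Halt early if the current pair $(h,g)$ ceases to be stable or some $L_s$ leaves $[e^{-\eta},e^\eta]$. Call the latter event an *exit*.

If $(\alpha,g)$ is counted in $F_t(\nu)$, every prefix of $\alpha$ is stable with $g$. A run that would reach $\alpha$ therefore exits. By (S2), the contribution of $g$ to $F_t(\nu)$ is at most $2\nu'(g)\Pr[\text{exit}]$.

Consider the potential $\Phi=\sum_s(L_s^{-1/2}-1)^2$. It starts at zero and is at least $\eta^2/9$ at an exit. It changes only when $j(h)\in R_t(g)$. Such an item is not in $g$, so its label is drawn from $q_h$. The new ratio $\lambda$ satisfies

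$$\mathbb E\,\lambda^{-1/2}=1-\xi(h)/2,\qquad\mathbb E\,\lambda^{-1}\le1 .$$

Write $X=L_s^{-1/2}\le2$ for the value before this step. Then

$$\mathbb E\,(X\lambda^{-1/2}-1)^2\le(X-1)^2+X\xi(h)\le(X-1)^2+2\xi(h).$$

Summing the increments and applying Markov's inequality yields

$$\Pr[\text{exit}]\le18\eta^{-2}\sum_h\Pr[\text{the run visits }h]\,\xi(h).$$

Here $h$ ranges over nonterminal nodes with $(h,g)$ stable and $j(h)\in R_t(g)$. Applying (S2) once more,

$$F_t(\nu)\le72\eta^{-2}\sum_{g\in\mathcal G_t}\sum_hW(h,g)\xi(h).$$

For $j(h)=u$, the summand is $m_u$ times the pair weight computed with $\nu_u$. By (S3), the pair remains right-stable. The terms with $j(h)=u$ thus sum to at most $m_uH_t(\nu_u,u)$. □

**Lemma 10.** *Every source $\nu$ of density at most $Z$ satisfies $\sum_{t=1}^rF_t(\nu)\le\delta B^r/2$.*

*Proof.* Put $Z_i=(2N^2)^iZ$. We prove the following by induction on $t=1,\dots,r$.

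- (a) $H_t(\nu,u)\le2\delta B^{t-1}$ for all $u$ and all sources of density at most $Z_{r-t+1}$.
- (b) $F_t(\nu)\le2\delta\Gamma B^{t-1}$ for all sources of density at most $Z_{r-t}$.

For $t'<t$ we have $Z_{r-t+1}\le Z_{r-t'}$. Lemma 8 and the earlier cases of (b) therefore give

$$H_t(\nu,u)\le2\delta\Bigl(1+4\Gamma\sum_{t'<t}B^{t'-1}\Bigr)=2\delta B^{t-1}.$$

This proves (a), including the case $t=1$.

For (b), split the sum in Lemma 9. Items with $m_u<N^{-2}$ contribute at most $2/N\le2\delta$ in total. For every other item, $\nu_u$ has density at most $2N^2Z_{r-t}=Z_{r-t+1}$, so (a) applies. By (1), $\sum_um_u\le\kappa$. Hence

$$F_t(\nu)\le72\eta^{-2}\bigl(2\delta+2\delta\kappa B^{t-1}\bigr)\le2\delta\Gamma B^{t-1}.$$

Summing (b) over $t$ and using $B-1=4\Gamma$ completes the proof. □

### A.4 Completing Both Runs

Return to the two distributions $\nu,\nu'$ of Theorem 3. Write $\alpha^s$ and $\beta^t$ for their nodes after $s$ and $t$ batches. Let $S(s,t)$ be the total weight of stable pairs $(\alpha^s,\beta^t)$. Roots contain no labels, so $S(s,0)=S(0,t)=1$. By (S2), $S(s,t)\le2$. It suffices to prove $S(r,r)>0$.

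Fix $s,t\ge1$ and a stable pair $\omega=(\alpha^{s-1},\beta^{t-1})$. The two next batches are determined. Let $I$ be their intersection, which is disjoint from both nodes of $\omega$. For a labeling $z$ of $I$, define

$$U(z)=\sum_{\alpha^s}\frac{W(\alpha^s,\beta^{t-1})}{W(\omega)\mu(z)}.$$

The sum is over extensions of $\alpha^{s-1}$ that equal $z$ on $I$, are stable with $\beta^{t-1}$, and for which $I$ is balanced. Define $V(z)$ symmetrically, using extensions $\beta^t$.

Each term of $U(z)$ has two factors. The first is the product of $\lambda_i(\alpha^s)$ over the items of the new batch that lie in $\beta^{t-1}$ or $I$. These items form $t$ balanced sets, so this factor is at most $\zeta:=e^{r\eta}$. The second is the product of the transition probabilities on the remaining items of the batch. The second factors sum to at most one, since they are probabilities of distinct outcomes of a run with prescribed labels on $\beta^{t-1}$ and $I$.

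Thus $0\le U,V\le\zeta$. From $(\zeta-U)(\zeta-V)\ge0$ and $\zeta\ge1$, we obtain

$$UV\ge U+V-\zeta^2.\tag{4}$$

An extension $(\alpha^s,\beta^t)$ of $\omega$ is stable exactly when $\alpha^s$ is counted in $U(z)$ and $\beta^t$ in $V(z)$ for the same $z$. Since $\mu$ is a product distribution, such an extension satisfies

$$W(\alpha^s,\beta^t)=\frac{W(\alpha^s,\beta^{t-1})\,W(\alpha^{s-1},\beta^t)}{W(\omega)\mu(z)}.$$

Consequently,

$$S(s,t)=\sum_\omega W(\omega)\sum_z\mu(z)U(z)V(z).\tag{5}$$

Let $\nu^s$ be the law of $\alpha^s$. It is a source of density at most $Z$, with the same transition laws as $\nu$ in its first $s$ batches. Put $\phi_{st}=F_t(\nu^s)$. A stable pair $(\alpha^s,\beta^{t-1})$ is omitted from $U$ only if $I$ is not balanced for $\alpha^s$. Therefore

$$\sum_\omega W(\omega)\sum_z\mu(z)U(z)\ge S(s,t-1)-\phi_{st}.$$

Exchanging the two distributions gives the corresponding bound $S(s-1,t)-\phi'_{st}$ for $V$. Combining these bounds with (4) and (5),

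$$S(s,t)-S(s,t-1)-S(s-1,t)+S(s-1,t-1)\ge-\phi_{st}-\phi'_{st}-2(\zeta^2-1).$$

Sum over $1\le s,t\le r$. The left side telescopes to $S(r,r)-1$. Neither distribution has a heavy item, so Lemma 10 applies in both directions and gives

$$\sum_{s,t}(\phi_{st}+\phi'_{st})\le r\delta B^r\le r2^{-r}\le\tfrac12 .$$

Also $\zeta^2=e^{1/(10r^2)}\le1+1/(8r^2)$, so $2r^2(\zeta^2-1)\le1/4$. Hence $S(r,r)\ge1/4$. A stable pair of complete transcripts exists, and every stable pair is compatible. This proves Theorem 3. □

## B PROOFS OF THE ACQUISITION RESULTS

This appendix derives Theorems 2 and 4 from Theorem 3.

### B.1 An Uncertain Answer Gives a Heavy Item

**Lemma 11.** *In the setting of Theorem 4, let $\rho$ be a history of positive probability at which every answer has posterior probability at most $1-\varepsilon$. Then some unread item satisfies*

$$\Pr[j\in Q(Y)\mid\rho]\ge\varepsilon\bigl(3\cdot2^{19}r^7\log(JN/\varepsilon)\bigr)^{-r}.$$

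*Proof.* We first replace rounds by batches. For each procedure and each vector $(n_1,\dots,n_r)\in\{0,\dots,N\}^r$, form a tree whose batch $s$ consists of the first $n_s$ items of the procedure's list in round $s$. Use an empty batch if that list is too short, or if the earlier batches are not a possible run of the earlier rounds. Remove the items of $\rho$ from all batches, supplying their known labels.

This gives $K=J(N+1)^r$ trees on the unread items, whose labels remain independent. For each completion $y$, let $\alpha(y)$ be the transcript of the tree given by its chosen procedure and actual round lengths. This transcript reads exactly the unread items of $Q(y)$. Moreover, $\rho\cup\alpha(y)$ certifies $f(y)$.

There is a set $A$ of answers whose posterior probability lies in $[\varepsilon,1-\varepsilon]$. Take a single answer if one has probability at least $1/3$. Otherwise add answers until their total first reaches $1/3$.

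Let $\nu$ and $\nu'$ be the posterior laws of $\alpha(Y)$ given $f(Y)\in A$ and $f(Y)\notin A$. The event $\alpha(Y)=\alpha$ requires $Y$ to agree with $\alpha$, so both laws have density at most $1/\varepsilon$. Compatible transcripts from their supports would give one labeling with two different answers. Theorem 3 therefore supplies an item of posterior inclusion probability at least $\varepsilon\delta$. Finally,

$$\kappa\le\log(J/\varepsilon)+r\log(4N^3)\le3r\log(JN/\varepsilon).\qquad\square$$

### B.2 Proof of Theorem 2

Fix a history $\rho$ of positive probability and a decision $d$.

Suppose first that no answer has posterior probability above $2/3$. Apply Lemma 11 to the audits of this decision, with $J\le M$ and $\varepsilon=1/3$. The correct audit's items lie in $Q(Y)$, so some unread item has $p_j(\rho)\ge1/\Lambda$.

Otherwise, let $a$ have posterior probability above $2/3$, and simulate $T_{d,a}$ using the labels of $\rho$. If it requests an unread item $j$, then $p_j(\rho)>2/3$. If it finishes, this is also its run on any completion with answer $a$. In that case $\rho$ certifies $a$ and contains the entire correct audit.

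It follows that either some score is at least $1/\Lambda$, or all decisions are certified and all scores vanish. This proves safety and shows that every query made at a history of positive probability has score at least $1/\Lambda$.

The histories at which the policy queries a fixed item $j$ are disjoint events. Summing over them,

$$\Pr[\text{query }j]=\sum_\rho\Pr[\rho]\le\Lambda\sum_\rho\Pr[\rho\text{ and }j\in Q(Y)]\le\Lambda\Pr[j\in Q(Y)].\tag{6}$$

Multiplying by item costs and summing proves the cost bound. □

**Sampled scores.** At each history, draw $\lceil12\Lambda\log(N^2/\gamma)\rceil$ independent completions. Query the unread item that occurs most often in their sets $Q$, and stop if there is none. At a stop, the audits of a sampled completion lie entirely within the history, so the history certifies every decision.

By Chernoff bounds, an item of score at least $1/\Lambda$ has empirical frequency at least $1/(2\Lambda)$, except with probability $\gamma/N^2$. An item of score below $1/(4\Lambda)$ has frequency below $1/(2\Lambda)$, with the same exception probability. Take a union bound over the items and the at most $N$ queries. Except with probability $\gamma$, every queried item has score at least $1/(4\Lambda)$. Applying (6) to those queries gives the bound stated in Section 4.1.

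### B.3 Proof of Theorem 4

Query an unread item maximizing $\Pr[j\in Q(Y)\mid\rho]$ until some answer has posterior probability above $1-\varepsilon$. Output that answer. The error probability is at most $\varepsilon$. Lemma 11 bounds the score of every query from below, and the argument in (6) gives the result. □

## C PROOFS FOR SECTION 5

### C.1 Proof of Theorem 6

Process the decisions one at a time. For the current decision, let $O$ be the set of items already read. Use phases with budgets $b=0,1,2,4,\dots$. In a phase, let $P_a$ be the longest prefix of answer $a$'s list with at most $b$ items outside $O$.

Call $a$ *live* if some labeling of $P_a$ that agrees with the observations certifies $a$. While live answers remain, choose one uniformly and read $P_a$. If its labels certify $a$, finish this decision.

Fix $y$. Say that $a$ *refutes* $a'$ if no labeling of $P_{a'}$ that agrees with $y$ on $P_a\cap P_{a'}$ certifies $a'$. Of any two distinct answers, at least one refutes the other. Otherwise there would be compatible certificates for both.

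Among $n$ live answers, a uniform choice therefore refutes at least $(n-1)/2$ others on average. Those answers cease to be live. The chosen answer also ceases to be live unless the decision finishes. The expected number of live answers thus at least halves in each iteration, counting it as zero after finishing. A phase has expected length at most

$$\sum_{i\ge0}\min\{1,M2^{-i}\}\le\log_2M+3 .$$

Let $Q_d$ be the shortest prefix of the true answer's list that certifies it on $y$, and put $k_d=|Q_d\setminus O|$. Once $b\ge k_d$, the true answer stays live and the phase succeeds. The budgets used sum to at most $4k_d$, so the expected cost is at most $4k_d(\log_2M+3)$.

When the decision finishes, all of $Q_d$ has been read. Hence $\sum_dk_d\le|\bigcup_dQ_d|\le|Q(y)|$ in every execution, which proves the bound. □

For shared-weight accuracy, liveness is tested by filling the unread part of $P_a$ with $a$'s predictions. This maximizes all of its pairwise leads at once, and the exact certificate test then applies (Anonymous, 2027, Lemma 2 and Theorem 3, with the fixed tie rule).

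### C.2 Proof of Proposition 7

**Part 1.** We use a pointer construction in the style of Göös et al. (2015). Items form an $m\times m$ grid indexed by $\mathbb Z_m$, with labels in $\mathbb Z_m^m\cup\{\bot\}$. The answer is $a$ if column $a$ contains no $\bot$ and its sum $v$ satisfies $y_{v_b,b}=\bot$ for every $b\ne a$. At most one column qualifies. If none does, the answer is "none". Thus $M=m+1$, and each column has a two-round audit with $2m-1$ labels. The audit for "none" reads everything.

Draw $v$ uniformly from $\mathbb Z_m^m$. Let $Y^0$ have $\bot$ at each cell $(v_b,b)$ and independent uniform vectors elsewhere. Draw a uniform column $A$ independently. Obtain $Y$ by replacing the entry at $(v_A,A)$ so that column $A$ sums to $v$. The answer on $Y$ is $A$, and the answer on $Y^0$ is "none". A safe policy must therefore read $(v_A,A)$. Until it does, its runs on $Y$ and $Y^0$ coincide.

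In its first $T$ queries on $Y^0$, a policy finds at most $4T/m$ symbols $\bot$ in expectation. Indeed, at most $2T/m$ columns receive more than $m/2$ queries. Each of the first $\lfloor m/2\rfloor$ queries in a column succeeds with conditional probability at most $2/m$.

Since $A$ is independent of $Y^0$, the policy finishes on $Y$ within $T$ queries with probability at most $4T/m^2$. Taking $T=m^2/8$ shows that its expected cost is at least $m^2/16$.

**Part 2.** Use $M$ binary items, and let candidate $a$ predict one only on item $a$. Its lead over $b$ is $2(y_a-y_b)$. Draw independent labels equal to one with probability $p=(\log M)/M$.

An audit for $a$ reads item $a$ and stops if it is one. Otherwise it reads everything. When told a best candidate, the auditor uses at most $1+M(1-p)^M\le2$ labels in expectation. An uninformed safe policy must see a one or read at least $M-1$ items. Its expected cost is at least

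$$\sum_{i=0}^{M-2}(1-p)^i=\Omega(M/\log M).$$

**Part 3.** Use a $k\times k$ grid of independent bits, with $k\ge2$. Each bit is one with probability $p$, where $(1-p)^k=1/k$, so $p\le(\log k)/k$. Let $f=1$ if every column contains a one. Then $\Pr[f=1]=(1-1/k)^k\ge1/4$.

Every input is certified by one cell from each column or by one entire column. These choices give $J=k^k+k$ one-round procedures, each using $k$ labels.

Consider a policy with $T$ expected queries. Let $F$ be the number of columns in which it finds a one, so $\mathbb EF\le pT$. Given its final history, each other column is all zero with probability at least $1/k$, independently. If $F\le k/2$, the posterior probability $\pi$ of $f=1$ is thus at most $e^{-1/2}$. The conditional error is then at least $\min\{\pi,1-\pi\}\ge0.6\pi$. The total error is at least

$$0.6\,\Pr[f=1,\ F\le k/2]\ge0.6\Bigl(\frac14-\frac{2pT}k\Bigr).$$

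Error at most $1/10$ forces $T\ge k/(24p)\ge k^2/(24\log k)$. The overhead is therefore $\Omega(k/\log k)=\Omega(\log J/(\log\log J)^2)$. □
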